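# Sharp degree thresholds for untruncated three-term conjugate gradient methods on polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares-based three-term conjugate gradient method (LSTT) of Tang, Li and Cui is known to converge for uniformly convex functions. For nonconvex functions its parameter is truncated, as is customary for the Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) methods. We determine the degrees for which this safeguard can be dropped on all polynomials with a bounded initial level set.

With the Wolfe–Powell line search, the gradients of LSTT tend to zero on every such polynomial of degree at most four. With the strong Wolfe–Powell line search, an $\epsilon$-stationary point of such a polynomial is reached in $O(\epsilon^{-2})$ iterations. In degree six the method can fail, for all strong Wolfe–Powell constants with Armijo constant below $1/2$.

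With an exact line search LSTT coincides with HS and PRP, and the threshold is higher. A subsequence of the gradients tends to zero in degree at most six, whereas the method can fail in degree eight, even when every stepsize is a global minimizer along the search ray. Both counterexamples are coercive polynomials in three variables.

**MSC:** 90C30; 90C26; 65K05

**Keywords:** Three-term conjugate gradient method; Polynomial optimization; Wolfe–Powell line search; Global convergence; Iteration complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is a polynomial, not necessarily convex, with gradient $g$. A conjugate gradient (CG) method starts with $d_0=-g_0$ and sets $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The HS method [2] and the PRP method [3, 4] take $d_k=-g_k+\beta_kd_{k-1}$ with

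$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

We consider three rules for the stepsize $\alpha_k>0$.

- *The Wolfe–Powell line search.* For fixed $0<\delta<\sigma<1$,
$$f_{k+1}-f_k\le\delta\, g_k^Ts_k, \tag{1}$$
$$g_{k+1}^Td_k\ge\sigma\, g_k^Td_k. \tag{2}$$
- *The strong Wolfe–Powell line search.* Condition (1) holds, and
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{3}$$
- *An exact line search.* Here $g_{k+1}^Td_k=0$, and $f_{k+1}$ does not exceed the value of $\alpha\mapsto f(x_k+\alpha d_k)$ at its first positive stationary point. Both the first local minimizer and any global minimizer on the ray qualify.

HS and PRP may lose descent when the line search is inexact. Zhang, Zhou and Li repaired this by adding a third term, obtaining the TTPRP [5] and TTHS [6] methods. Tang, Li and Cui [1] fitted the Hager–Zhang family [7] to TTHS by least squares and arrived at the LSTT direction

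$$d_k=-g_k+\Big(\beta_k^{\rm HS}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}\Big)d_{k-1}-\theta_ky_{k-1},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{4}$$

With an exact line search all five methods coincide. In [1], LSTT is shown to converge for uniformly convex functions. For nonconvex functions, $\liminf\|g_k\|=0$ is proved for two variants that restart whenever the coefficient of $d_{k-1}$ is not positive. This truncation follows Gilbert and Nocedal [8].

Some safeguard is necessary for general smooth functions. Powell proved that PRP with an exact line search converges if the steps tend to zero [9], but he also constructed cycling examples [10]. Dai [11] found a shorter cycle, and Diao [12] gave examples with unbounded iterates for all strong Wolfe–Powell constants. For the BFGS method, Dai [13] gave a polynomial counterexample of high degree that is unbounded below, and Mascarenhas [14] gave a nonpolynomial one with bounded level sets. On the positive side, PRP converges with a specially designed line search [15]. Complexity bounds are available for strongly convex functions [16] and for nonconvex functions when restarts are imposed [17].

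These results do not settle whether the unmodified methods converge on polynomials of low degree. That class is important in applications. Least-squares phase retrieval, symmetric matrix factorization, discretized Ginzburg–Landau energies and the Rosenbrock and Wood functions are quartic. Tikhonov-regularized low-rank approximation of a third-order tensor is sextic.

We answer the question for polynomials whose initial level set is bounded. Such polynomials have even degree, so the following table leaves no gap.

| Line search | Convergence in every dimension | Counterexample in $\mathbb R^3$ |
|---|---|---|
| Wolfe–Powell | degree $\le4$: $\lim\Vert g_k\Vert=0$ | degree 6, for all $\delta<1/2$ and $\sigma\in(\delta,1)$ |
| Strong Wolfe–Powell | degree $\le4$: also $O(\epsilon^{-2})$ iterations | the same example |
| Exact (HS and PRP) | degree $\le6$: $\liminf\Vert g_k\Vert=0$ | degree 8, with global minimization on each ray |

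The order $\epsilon^{-2}$ is that of the standard bound for steepest descent, and it is obtained here without convexity, truncation or restarts.

The proofs start from the mechanism behind the examples in [10, 11]: if the gradients stay away from zero, successive search lines almost coincide. A limiting line is then tangent to one level surface at several points, and the degree bounds the number of these points. We show that two points cannot sustain a failure. Three can, but not with an exact line search, while four suffice even then.

Section 2 collects basic properties of the directions. Quartic polynomials are treated in Sect. 3 and sextic polynomials in Sect. 4. The counterexamples are constructed in Sect. 5, and Sect. 6 concludes.

## 2 The LSTT method and its search lines

**Algorithm 1** (LSTT [1]).

- **Step 0.** Given $x_0$, set $d_0=-g_0$ and $k=0$.
- **Step 1.** Terminate if $g_k=0$.
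- **Step 2.** Determine $\alpha_k$ by the chosen line search and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Increase $k$ by one, form $d_k$ from (4), and return to Step 1.

In asymptotic statements we assume that the algorithm does not terminate. Put

$$\gamma_k=\|g_k\|,\qquad u_k=d_k/\|d_k\|,\qquad \Delta_k=f_k-f_{k+1}.$$

Multiplying (4) by $g_k^T$ gives the descent identity from the proof of [1, Lemma 1]:

$$g_k^Td_k=-\gamma_k^2-(g_k^Tu_{k-1})^2. \tag{5}$$

Our results for quartics apply to a larger class. We call a method *of HS type* if $d_0=-g_0$ and, for some constant $K\ge1$ and all $k\ge1$,

$$g_k^Td_k\le-\gamma_k^2/K, \tag{6}$$

$$d_k=\omega_k\beta_k^{\rm HS}d_{k-1}+r_k,\qquad 0\le\omega_k\le K,\qquad \|r_k\|\le K(\gamma_k+\gamma_{k-1}). \tag{7}$$

**Lemma 1** *With any of the three line searches, LSTT is of HS type with $K=2+\max\{1,\sigma/(1-\sigma)\}$, where $\sigma=0$ for an exact line search.*

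*Proof* Identity (5) gives (6). Write $g_k^Td_{k-1}=\varsigma\, g_{k-1}^Td_{k-1}$. Then $\varsigma\le\sigma$, so $\theta_k=-\varsigma/(1-\varsigma)$ lies in $[-\sigma/(1-\sigma),1)$. Now take $\omega_k=1$ and $r_k=-g_k-(g_k^Tu_{k-1})u_{k-1}-\theta_ky_{k-1}$. □

The same argument covers TTHS. Under the strong Wolfe–Powell line search TTPRP is also of HS type, with $\omega_k=d_{k-1}^Ty_{k-1}/\gamma_{k-1}^2\le1+\sigma$.

The following assumption is in force in Sects. 2–4.

**Assumption 1** The function $f$ is a polynomial, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

Thus $f$ has a minimum value $f_*$, the values $f_k$ decrease to a limit $f_\infty$, and $\{\gamma_k\}$ is bounded. Moreover, $f$ is nonconstant on every line that meets $\Omega$.

Let $L$ be a Lipschitz constant of $g$ on a ball containing $\Omega$. By (2) and (6), $d_k^Ty_k\ge(1-\sigma)\gamma_k^2/K>0$. Hence

$$|\omega_{k+1}\beta_{k+1}^{\rm HS}|\le K_1\frac{\gamma_{k+1}\|y_k\|}{\gamma_k^2},\qquad K_1=\frac{K^2}{1-\sigma}. \tag{8}$$

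Also $(1-\sigma)|g_k^Tu_k|\le y_k^Tu_k\le L\|s_k\|$, so (1) gives Zoutendijk's inequality [18]

$$\Delta_k\ge\delta(1-\sigma)(g_k^Tu_k)^2/L. \tag{9}$$

For an exact line search, the first stationary point on the ray is at distance at least $|g_k^Tu_k|/L$ from $x_k$. Thus (9) holds with $\delta=1/2$ and $\sigma=0$.

The next lemma is a version, with signs, of the alignment argument in [8] and [1, Lemma 3].

**Lemma 2** *For a method of HS type with any of the three line searches, $g_k^Tu_k\to0$. Along any subsequence on which $\gamma_k$ is bounded away from zero, $\|d_k\|\to\infty$, and eventually $g_k^Ty_{k-1}\ne0$ and*

$$\|u_k-\operatorname{sgn}(g_k^Ty_{k-1})\,u_{k-1}\|\le C_0/\|d_k\|,$$

*where $C_0=2\sup_k\|r_k\|$.*

*Proof* The first claim follows from (9). The second follows from $|g_k^Tu_k|\ge\gamma_k^2/(K\|d_k\|)$. By (7), $u_k=\lambda u_{k-1}+r_k/\|d_k\|$ for a scalar $\lambda$, and so $\big||\lambda|-1\big|\le\|r_k\|/\|d_k\|$. Eventually $\lambda\ne0$, and then $\lambda$ has the sign of $g_k^Ty_{k-1}$. □

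## 3 Convergence analysis for quartic polynomials

Both results of this section rest on one principle: on a quartic, the gradient norm cannot drop appreciably unless the function value does.

### 3.1 Global convergence

**Lemma 3** *Suppose that Assumption 1 holds and $\deg f\le4$. For a method of HS type with a Wolfe–Powell or exact line search, $\liminf_{k\to\infty}g_k^Ty_k\ge0$.*

*Proof* Suppose that $g_k^Ty_k\le-\eta<0$ along a subsequence. Then $\gamma_k$ and $\|s_k\|$ are bounded away from zero along it. Passing to a further subsequence, let

$$x_{k-1}\to x^-,\qquad x_k\to x,\qquad u_k\to u,\qquad x_{k+1}\to x^+=x+hu,\quad h>0.$$

By Lemma 2, $x^-$ also lies on the line $x+\mathbb Ru$, and $g(x^-)^Tu=g(x)^Tu=0$. We also have $g(x^+)^Tu=0$. This is trivial if $g(x^+)=0$, and otherwise it follows from Lemma 2 at the indices $k+1$.

The nonzero polynomial $f(x+tu)-f_\infty$ therefore has double roots at $0$ and $h$. It equals $ct^2(t-h)^2$ with $c\ne0$, and hence $x^-\in\{x,x^+\}$.

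If $x^-=x$, then $s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2\to2ch^2\ne0$. Consequently

$$\|\beta_k^{\rm HS}d_{k-1}\|\le L\gamma_k\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}$$

is bounded. By (7), $d_k$ is bounded, contrary to Lemma 2.

If $x^-=x^+$, then $u_{k-1}\to-u$, and Lemma 2 gives $g_k^Ty_{k-1}<0$ eventually. But $y_{k-1}+y_k\to0$, so $g_k^Ty_{k-1}\ge\eta+o(1)$. This is again a contradiction. □

**Theorem 1** *Suppose that Assumption 1 holds and $\deg f\le4$. With a Wolfe–Powell or exact line search, every method of HS type, and in particular LSTT, either terminates at a stationary point or satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose that $\bar\gamma=\limsup\gamma_k>0$. Fix $\eta\in(0,\bar\gamma/2)$, and call $j$ *high* if $\gamma_j\ge\bar\gamma-\eta$. For high $j\to\infty$, Lemma 3 gives

$$\|y_j\|^2=\gamma_{j+1}^2-\gamma_j^2-2g_j^Ty_j\le2\bar\gamma\eta+o(1).$$

By (8) we can choose $\eta$ so small that $|\omega_{j+1}\beta_{j+1}^{\rm HS}|\le1/4$ for all large high $j$. Since $r_{j+1}$ is bounded and $\|d_j\|\to\infty$ along the high indices,

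$$\|d_{j+1}\|\le\tfrac12\|d_j\|\quad\text{for all large high }j. \tag{10}$$

Take a subsequence with $\gamma_k\to\bar\gamma$, $x_k\to x$ and $u_k\to u$. Let $k,\dots,m$ be the longest run of high indices starting at $k$. It is finite by (10), because $\|d_j\|\ge\gamma_j/K$. For $j$ in this run, Lemma 2 and (10) show that $u_j$ is within $2C_0/\|d_j\|$ of $\pm u_k$. Summing over the steps, every $x_j$ in the run is within

$$4C_0\operatorname{diam}(\Omega)/\|d_m\|=o(1)$$

of the line $x_k+\mathbb Ru_k$.

Given $c\in(\bar\gamma-\eta,\bar\gamma)$, let $j$ be the last index of the run with $\gamma_j\ge c$. Then $\gamma_{j+1}<c$, while Lemma 3 gives $\gamma_{j+1}^2\ge\gamma_j^2-o(1)$. Thus $\gamma_j\to c$. It follows that the line $x+\mathbb Ru$ contains a point where $f=f_\infty$ and $\|g\|=c$. Since $c$ is arbitrary, $f-f_\infty$ has infinitely many zeros on this line, which is impossible. □

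### 3.2 Iteration complexity

Choose an open ball $\mathcal B$ of radius $R$ containing $\Omega$, and put $F=\min_{\partial\mathcal B}f-f_0>0$. Let $L$ and $M$ be Lipschitz constants of $g$ and $\nabla^2f$ on the concentric ball of radius $3R$, and define

$$\Lambda=L+MR+M^2R^4/F.$$

Since $\Omega$ contains a stationary point, $\gamma_k\le2LR$. Evaluating $f$ at $x_k-g_k/L$ then gives

$$\gamma_k^2\le2L(f_0-f_*). \tag{11}$$

In this subsection, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$, $\delta$ and $\sigma$. We first make Lemma 3 quantitative.

**Lemma 4** *Suppose that Assumption 1 holds, $\deg f\le4$, and a method of HS type uses the strong Wolfe–Powell line search. For every $\eta>0$ there is $\xi=\xi(\eta,K,\delta,\sigma)\in(0,1)$ with the following property. If $k\ge1$,*

$$\max\{\gamma_{k-1},\gamma_{k+1}\}\le2\gamma_k\quad\text{and}\quad\Lambda(\Delta_{k-1}+\Delta_k)\le\xi\gamma_k^2,$$

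*then $g_k^Ty_k\ge-\eta\gamma_k^2$.*

*Proof* Write $\gamma=\gamma_k$, $\Delta=\Delta_{k-1}+\Delta_k$ and $s=s_{k-1}$. By (1), (3) and (6),

$$|g_j^Ts_j|+|g_{j+1}^Ts_j|\lesssim\Delta\quad(j=k-1,k),\qquad \alpha_k\lesssim\Delta/\gamma^2. \tag{12}$$

By (7), $s_k=\tau s+v$, where

$$\tau=\omega_k\alpha_k\frac{g_k^Ty_{k-1}}{s^Ty_{k-1}},\qquad v=\alpha_kr_k,\qquad \|v\|\lesssim\frac\Delta\gamma\le\frac{\xi\gamma}{\Lambda}.$$

For small $\xi$ we have $\|v\|\le R$, because $\gamma\le2LR$. The point $\tilde x=x_k+\tau s=x_{k+1}-v$ then satisfies

$$\|g(\tilde x)-g_{k+1}\|\lesssim\xi\gamma,\qquad |f(\tilde x)-f_k|\lesssim\Delta. \tag{13}$$

Linear interpolation of $t\mapsto g(x_k+ts)$ at $t=-1$ and $t=0$ yields

$$\|g(\tilde x)-g_k-\tau y_{k-1}\|\le E:=\tfrac12M|\tau(1+\tau)|\,\|s\|^2.$$

The formula for $\tau$ shows that $T:=\tau g_k^Ty_{k-1}\ge0$, whatever the sign of the CG parameter. We obtain

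$$g_k^Ty_k\ge T-\gamma E-O(\xi\gamma^2).$$

If $T\ge\gamma E$, the conclusion follows for small $\xi$. We may therefore assume $T<\gamma E$, and it suffices to prove $E\lesssim\sqrt\xi\,\gamma$.

For a vector $z$ with $0<\|z\|\le3R$, write

$$q(t):=f(x_k+tz)-f_k=ct^2(1-t)^2+H(t),\qquad \deg H\le3.$$

Here $c\ge0$, since $f$ is bounded below. The polynomial $H$ is the Hermite interpolant of $q$ at $0$ and $1$, so its coefficients are $O(W)$, where

$$W=|q(1)|+|q'(0)|+|q'(1)|.$$

Put $\varrho=3R/\|z\|\ge1$. The ray $x_k+tz$ meets $\partial\mathcal B$ at some $t\in(0,\varrho]$, and there $q(t)\ge F$. Hence $F\lesssim(c+W)\varrho^4$, which implies

$$M^2\|z\|^4\lesssim\Lambda(c+W). \tag{14}$$

*Case 1: $|\tau|\le6$.* Take $z=-s$. Then $q(1)=\Delta_{k-1}$, and $W\lesssim\Delta$ by (12). By (13),

$$c\tau^2(1+\tau)^2=q(-\tau)-H(-\tau)\lesssim\Delta.$$

Multiplying (14) by $\tau^2(1+\tau)^2$ gives $E^2\lesssim\Lambda\Delta\le\xi\gamma^2$.

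*Case 2: $|\tau|>6$.* Take $z=\tau s=s_k-v$. Then $E\lesssim M\|z\|^2\lesssim E$. By (12) and (13), each of $|q(1)|$, $|q'(0)|$ and $|g_{k+1}^Tz|$ is $O(\Delta)$. Furthermore,

$$\|\nabla^2f(\tilde x)z\|\le\|g(\tilde x)-g_k\|+\tfrac12M\|z\|^2\lesssim\gamma+E$$

and $M\|v\|\|z\|\le3\Lambda\|v\|\lesssim\gamma$. Therefore

$$|q'(1)-g_{k+1}^Tz|\le\|v\|\big(\|\nabla^2f(\tilde x)z\|+M\|v\|\|z\|\big)\lesssim\Delta(1+E/\gamma),$$

so that $W\lesssim\Delta(1+E/\gamma)$.

At $t=-1/\tau$ we have $x_k+tz=x_{k-1}$, and thus

$$c(2-6t+4t^2)+O(W)=\frac{q'(t)-q'(0)}t=\tau^2s^Ty_{k-1}=\omega_k\alpha_kT\lesssim\frac{\Delta E}\gamma.$$

Since $|t|<1/6$, the coefficient of $c$ is at least one. Hence $c\lesssim\Delta(1+E/\gamma)$. Now (14) gives $E^2\lesssim\xi(\gamma^2+\gamma E)$, and so $E\lesssim\sqrt\xi\,\gamma$. □

**Theorem 2** *Suppose that Assumption 1 holds, $\deg f\le4$, and a method of HS type uses the strong Wolfe–Powell line search. If $\|g_k\|>\epsilon>0$ for $k=0,\dots,N$, then*

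$$N\le C\,\frac{\Lambda\,(f(x_0)-f_*)}{\epsilon^2},$$

*where $C$ depends only on $K$, $\delta$ and $\sigma$.*

*Proof* Fix an even integer $p\ge128K_1^2$, and define

$$Q_k=\|d_k\|/\gamma_k\ge1/K,\qquad \Psi_k=Q_k\gamma_k^{-p},\qquad \chi_k=\gamma_{k+1}/\gamma_k.$$

By (7) and (8),

$$\frac{\Psi_{k+1}}{\Psi_k}\le\chi_k^{-p}\Big(K_1\frac{\|y_k\|}{\gamma_k}+\frac{K(1+1/\chi_k)}{Q_k}\Big). \tag{15}$$

Take $\xi$ from Lemma 4 with $\eta=1/(2p)$. By (6) and (9), we may decrease $\xi$ so that $\Lambda\Delta_k\le\xi\gamma_k^2$ implies $Q_k\ge24K$. Call $k<N$ *marked* if

$$k=0,\qquad\text{or}\qquad\Lambda(\Delta_{k-1}+\Delta_k)>\xi\gamma_k^2,\qquad\text{or}\qquad\gamma_{k-1}>2\gamma_k.$$

Let $k$ be unmarked, and put $e=\chi_k^2-1+1/p$. If $\chi_k\le2$, Lemma 4 gives $\|y_k\|^2/\gamma_k^2\le e$. If $\chi_k>2$, then $\|y_k\|/\gamma_k\le1+\chi_k\le2\sqrt e$. In both cases $e\ge0$ and $\|y_k\|/\gamma_k\le2\sqrt e$. Since $\chi_k^2\ge(1-1/p)(1+e)$, Bernoulli's inequality gives

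$$\chi_k^p\ge\tfrac12(1+pe/2)\ge\tfrac12\max\{1,\sqrt{2pe}\}.$$

In particular $\chi_k\ge1/2$, and (15) yields

$$\frac{\Psi_{k+1}}{\Psi_k}\le\frac{4K_1}{\sqrt{2p}}+\frac{6K}{Q_k}\le\frac12. \tag{16}$$

Let $S$ be the sum of $\gamma_k^2$ over the marked indices. If $\gamma_{k-1}>2\gamma_k$, then $\chi_{k-1}<1/2$, so $k-1$ is marked. Consequently

$$S\le\gamma_0^2+2\Lambda(f_0-f_*)/\xi+S/4,$$

and (11) gives $S\lesssim\Lambda(f_0-f_*)$.

For marked $k$, (15) gives $\Psi_{k+1}/\Psi_k\lesssim\max\{1,1/\chi_k\}^{p+1}\le(\gamma_k/\epsilon)^{p+1}$. Hence $\ln(2\Psi_{k+1}/\Psi_k)\lesssim\gamma_k^2/\epsilon^2$. Summing over all $k<N$ and using (16), we obtain

$$N\ln2\le\ln(\Psi_0/\Psi_N)+O(S/\epsilon^2).$$

Finally, $\Psi_0/\Psi_N\le K(\gamma_N/\epsilon)^p$, so $\ln(\Psi_0/\Psi_N)\lesssim\gamma_N^2/\epsilon^2$. The result follows from (11). □

Theorem 2 also covers HS and PRP when the line search returns the first local minimizer. In that case the quartic $t\mapsto f(x_k+ts_k)$ is monotone on $[0,1]$. Markov's inequality gives $|g_k^Ts_k|\le16\Delta_k$, which is (1) with $\delta=1/16$.

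## 4 Convergence analysis for sextic polynomials

A line can touch a level surface of a sextic at three points. The recursion for $d_k$ then allows the directions to grow while the iterates move among these points. We show that, with an exact line search, this is incompatible with the decrease of $f$.

**Theorem 3** *Suppose that Assumption 1 holds and $\deg f\le6$. With an exact line search, LSTT, and equivalently HS or PRP, either terminates at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose that $\inf\gamma_k>0$. Then $\|d_k\|\to\infty$ by Lemma 2.

*Step 1: a limiting sequence.* There are infinitely many $k$ such that $\|d_{k+j}\|\ge\|d_k\|$ for all $j\ge0$. Choose a subsequence of these indices along which $u_k\to u$ and $x_{k+j}$ converges for each fixed $j$. All limits below are taken along this subsequence.

Put $A=1/\|d_k\|$. By Lemma 2 we can write $d_{k+j}=D_je_j$, where $D_j\in\mathbb R$, the $e_j$ are unit vectors, $e_0=u_k$, and $e_j-e_{j-1}=O(A)$. Thus

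$$x_{k+j}\to x+t_ju,\qquad g_{k+j}\to G_j\ne0,$$

and each $t_j$ is a multiple root of the nonzero polynomial $\varphi(t)=f(x+tu)-f_\infty$.

Exactness gives $g_{k+j}^Te_{j-1}=0$ and $D_je_j=-g_{k+j}+\beta_{k+j}^{\rm PRP}D_{j-1}e_{j-1}$. Taking norms, we find $\beta_{k+j}^{\rm PRP}D_{j-1}/D_j=1+O(A^2)$. Therefore

$$e_j-e_{j-1}=-\frac{g_{k+j}}{D_j}+O(A^2),\qquad \frac{D_j}{D_{j-1}}\to\frac{G_j^T(G_j-G_{j-1})}{\|G_{j-1}\|^2}. \tag{17}$$

Since $|D_j/D_0|\ge1$, none of the limits in (17) is zero. So $B_j=\lim D_0/D_j$ exists, and

$$0<|B_j|\le1,\qquad G_j^T(G_j-G_{j-1})B_j=\|G_{j-1}\|^2B_{j-1}. \tag{18}$$

In particular $t_j\ne t_{j-1}$. Positivity of the stepsizes gives $B_j(t_{j+1}-t_j)>0$. Hence the sequence $\{t_j\}$ changes direction at $j$ if and only if

$$G_j^TG_{j-1}>\|G_j\|^2, \tag{19}$$

and in that case $\|G_j\|<\|G_{j-1}\|$.

If $\{t_j\}$ took only two values, it would change direction at every step, and $\|G_j\|$ would decrease strictly forever. Thus it takes three values $t_a<t_b<t_c$. Each is a root of $\varphi$ of multiplicity exactly two.

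*Step 2: the decrease between two visits to a point.* Suppose that $i<j$ and $t_i=t_j$. Write $s_{k+l}=h_le_l$, so that $h_l\to t_{l+1}-t_l$. Then $x_{k+j}-x_{k+i}=he_i+v$, where

$$h=\sum_{l=i}^{j-1}h_l\to0,\qquad v=\sum_{i<m<j}(h_m+\dots+h_{j-1})(e_m-e_{m-1}).$$

By (17), $v/A\to-\sum_{i<m<j}(t_i-t_m)B_mG_m$. Since $g_{k+l}^Te_l=O(A)$ for each $l$,

$$O(A)=e_i^T(g_{k+j}-g_{k+i})=h\big(\varphi''(t_i)+o(1)\big)+O(A).$$

As $\varphi''(t_i)\ne0$, we have $h=O(A)$. Taylor's formula now gives $f_{k+j}-f_{k+i}=g_{k+i}^Tv+O(A^2)$, and hence

$$J(i,j):=\lim\frac{f_{k+i}-f_{k+j}}A=\sum_{i<m<j}(t_i-t_m)B_m\,G_i^TG_m. \tag{20}$$

The quantity $J$ is additive over successive returns to one point. Because $\{f_k\}$ decreases, $J(i',j')\le J(i,j)$ whenever both are defined and $[i',j']\subset[i,j]$.

*Step 3: the possible excursions.* Let $a,b,c$ be the limiting gradients at $t_a,t_b,t_c$. Replacing $u$ by $-u$ and every $B_j$ by $-B_j$ if necessary, we may assume $\|a\|\le\|c\|$. Put $\lambda=t_b-t_a$ and $\mu=t_c-t_b$.

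The direction changes at every arrival at $t_a$ or $t_c$. By (19), there is no step from $t_a$ to $t_c$, and the patterns $t_a,t_b,t_a$ and $t_c,t_b,t_c$ are impossible. So the sequence reaches $t_a$ and thereafter consists of excursions of two kinds:

$$t_a,t_b,t_c,t_a\quad(\text{short}),\qquad t_a,t_b,t_c,t_b,t_a\quad(\text{long}).$$

In particular, $b^Tc>\|c\|^2\ge a^Tc$.

In a given excursion, let $U,V,U',W$ be the values of $|B_j|$ at the first visit to $t_b$, at $t_c$, at the second visit to $t_b$, and at the final visit to $t_a$. Put $U'=0$ for a short excursion. By (18),

$$\|b\|^2U=(b^Tc-\|c\|^2)V,$$

$$\text{short:}\quad(a^Tc-\|a\|^2)W=\|c\|^2V,$$

$$\text{long:}\quad(\|b\|^2-b^Tc)U'=\|c\|^2V,\qquad(a^Tb-\|a\|^2)W=\|b\|^2U'.$$

Let $J_a$ be the value of (20) over the excursion. Let $J_b$ be its value from the first visit to $t_b$ to the corresponding visit in the next excursion, and define $J_c$ likewise for $t_c$. Then

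$$J_a=(\lambda+\mu)V\,a^Tc-\lambda(U-U')\,a^Tb,\qquad J_b=\mu V\,b^Tc+\lambda W\,a^Tb.$$

*Step 4: the contradiction.* Suppose first that $a^Tb>\|a\|^2$. For a short excursion $a^Tc>0$, and the Cauchy–Schwarz inequality gives

$$(W-U')\,a^Tb\ge\frac{\|a\|^2\|c\|^2}{a^Tc}V\ge V\,a^Tc.$$

For a long excursion, the same inequality gives

$$(W-U')\,a^Tb=U'\Big(\|b\|^2+\frac{\|a\|^2\|b\|^2-(a^Tb)^2+\|a\|^2a^Tb}{a^Tb-\|a\|^2}\Big)\ge\|b\|^2U'\ge\|c\|^2V\ge V\,a^Tc.$$

Thus every excursion satisfies $J_b-J_a\ge\mu(b^Tc-a^Tc)V$.

Suppose next that $a^Tb\le\|a\|^2$. Then every excursion is short. Since $U\le V\|c\|/\|b\|$, we have $J_a\le(2\lambda+\mu)\|a\|\|c\|V$. The visit to $t_b$ contributes a positive term to $J_c$, so

$$J_c\ge(\lambda+\mu)W\,a^Tc\ge(\lambda+\mu)\|c\|^2\Big(1+\frac{\|a\|^2}{a^Tc}\Big)V\ge2(\lambda+\mu)\|a\|\|c\|V.$$

Thus every excursion satisfies $J_c-J_a\ge\mu\|a\|\|c\|V$.

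Number the excursions by $\nu=1,2,\dots$. In either case there are a fixed $z\in\{b,c\}$ and $\kappa>0$ such that $J_z^{(\nu)}-J_a^{(\nu)}\ge\kappa V_\nu$ for all $\nu$. By Step 2, $\sum_{\nu\le N}J_z^{(\nu)}\le\sum_{\nu\le N+1}J_a^{(\nu)}$. Hence

$$\kappa\sum_{\nu\le N}V_\nu\le J_a^{(N+1)}\le C\,V_{N+1}$$

for a constant $C$. Since $V_\nu\le1$, the series $\sum V_\nu$ converges. Then $V_{N+1}\to0$, and the last inequality contradicts $V_1>0$. □

## 5 Counterexamples of degrees six and eight

We first show that a periodic solution of a limiting recursion can be realized by Algorithm 1, including its initial steepest descent step. The use of an orbit that contracts geometrically onto a cycle goes back to Powell [10]; see also [11, 13, 14]. The additional task here is to keep the degree equal to twice the number of points in the cycle.

### 5.1 Realization of a cycle

Let $\mathcal T\subset\mathbb R$ have $m\ge3$ elements, and assign a nonzero vector $G(\tau)\in\mathbb R^2$ to each $\tau\in\mathcal T$. Let $(\tau_k,\vartheta_k)_{k\ge1}$ be a periodic sequence in $\mathcal T\times(-\infty,1)$ with $\vartheta_1=0$ and $\tau_1>\min\mathcal T$. Write $G_k=G(\tau_k)$ and $G_0=0$.

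We call these data a *cycle* if there are numbers $B_k\to0$, with $B_1>0$, such that

$$B_k(\tau_{k+1}-\tau_k)>0\quad(k\ge1),\qquad(1-\vartheta_k)G_k^T(G_k-G_{k-1})B_k=\|G_{k-1}\|^2B_{k-1}\quad(k\ge2). \tag{21}$$

The ratios $B_{k+1}/B_k$ are periodic, so $B_k$ decays geometrically. Define

$$N_k=B_k\big(G_k+\vartheta_k(G_k-G_{k-1})\big),\qquad\Phi_k(\tau)=\sum_{j>k}(\tau-\tau_j)\,G(\tau)^TN_j,$$

$$\rho_k=\frac{\Phi_k(\tau_k)-\Phi_k(\tau_{k+1})}{\|G_k\|^2B_k(\tau_{k+1}-\tau_k)}.$$

Finally, let $\mathcal T_0=\{\tau\in\mathcal T:\tau\ge\tau_1\}$ and $\mathcal T_k=\{\tau\in\mathcal T:B_k(\tau-\tau_k)\ge0\}$ for $k\ge1$.

**Lemma 5** *Fix a cycle. For every sufficiently small $\varepsilon>0$ there are a coercive polynomial of degree $2m$ on $\mathbb R^3$, a starting point and positive stepsizes for which the LSTT recursion has $\theta_k=\vartheta_k$ and the following properties.*

1. *As $\varepsilon\to0$, uniformly in $k\ge1$, we have $g_k\to(0,G_k)$ and $\Delta_k/|g_k^Ts_k|\to\rho_k$. Also $\Delta_0/|g_0^Ts_0|\to\infty$.*
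2. *Suppose that all $\vartheta_k$ vanish and that $\tau_{k+1}$ is the unique minimizer of $\Phi_k$ on $\mathcal T_k$ for every $k\ge0$. Then every $\alpha_k$ is the unique global minimizer on its ray.*

*Proof* *Step 1: the polynomial and the starting point.* Let $\Pi(t)=\prod_{\tau\in\mathcal T}(t-\tau)$ and $P=\Pi^2$. Let $t_*$ be the zero of $\Pi'$ between $\tau_1$ and its left neighbour in $\mathcal T$. This zero is simple, so $P(t_*)>0$, $P'(t_*)=0$ and $P''(t_*)\ne0$. Extend $G$ by interpolation to a polynomial curve of degree at most $m$ with $G(t_*)=0$. For $\zeta\in\mathbb R^2$, put

$$f(t,w)=P(t)+w^T\big(G(t)+\Pi(t)\zeta\big)+\|w\|^4,\qquad(t,w)\in\mathbb R\times\mathbb R^2. \tag{22}$$

This polynomial has degree $2m$. It is coercive, because the middle term is bounded in absolute value by $\frac12\|w\|^4+C(1+|t|)^{4m/3}$.

We represent a line as the graph of an affine map $\ell:\mathbb R\to\mathbb R^2$, with norm $\|\ell\|=\|\ell(0)\|+\|\ell'\|$. Given $\|\ell_0\|\le\sqrt\varepsilon$, we solve

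$$\nabla f(t_0,\ell_0(t_0))=-\varepsilon(1,\ell_0')$$

for $(t_0,\zeta)$. When $\varepsilon=0$ and $\ell_0=0$, the pair $(t_*,0)$ is a solution. The Jacobian there is block triangular, with diagonal blocks $P''(t_*)$ and $\Pi(t_*)I$. The implicit function theorem gives $(t_0,\zeta)=(t_*,0)+O(\sqrt\varepsilon)$, depending continuously on $\ell_0$. Set $x_0=(t_0,\ell_0(t_0))$, so that $d_0=\varepsilon(1,\ell_0')$.

*Step 2: the iterates.* Suppose that $x_k=(t_k,\ell_k(t_k))$ and $d_k=D_k(1,\ell_k')$. Put $\varphi_k(t)=f(t,\ell_k(t))$. Let $t_{k+1}$ be the solution near $\tau_{k+1}$ of

$$\varphi_k'(t_{k+1})=-\frac{\vartheta_{k+1}}{1-\vartheta_{k+1}}\,\varphi_k'(t_k), \tag{23}$$

and take $\alpha_k=(t_{k+1}-t_k)/D_k$. This gives $\theta_{k+1}=\vartheta_{k+1}$ and $d_k^Ty_k=|g_k^Td_k|/(1-\vartheta_{k+1})$.

We prove by induction that

$$\|\ell_j\|\le2\sqrt\varepsilon,\qquad|\varphi_j'(t_j)|\le\sqrt\varepsilon. \tag{24}$$

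All constants below are independent of the indices and of $\ell_0$. The bounds hold for $j=0$. Assume that they hold for $j\le k$.

Each $\varphi_j-P$ is then $O(\sqrt\varepsilon)$ in $C^2$ on bounded intervals. Since $P''>0$ on $\mathcal T$, equation (23) is uniquely solvable near the prescribed point, and

$$t_{j+1}=\tau_{j+1}+O(\sqrt\varepsilon),\qquad g_{j+1}=(0,G_{j+1})+O(\sqrt\varepsilon).$$

By (5), $|g_j^Td_j|=\|G_j\|^2+O(\sqrt\varepsilon)$ for $1\le j\le k+1$. Since $\varphi_j'(t_j)=g_j^Td_j/D_j$, (24) implies $1/D_j=O(\sqrt\varepsilon)$ for $1\le j\le k$. The first component of (4), together with (21) and $\vartheta_1=0$, now gives

$$D_1=\frac{\|G_1\|^2+O(\sqrt\varepsilon)}\varepsilon,\qquad\frac{D_{j+1}}{D_j}=\frac{B_j}{B_{j+1}}\big(1+O(\sqrt\varepsilon)\big)\quad(1\le j\le k).$$

Set $\lambda_j=1/(B_jD_j)$. Then $\lambda_j>0$, $\lambda_1=O(\varepsilon)$ and $\lambda_{j+1}/\lambda_j=1+O(\sqrt\varepsilon)$. Hence, for a fixed $\varrho\in(0,1)$ and small $\varepsilon$,

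$$1/|D_j|=\lambda_j|B_j|=O(\varepsilon\varrho^j)\qquad(1\le j\le k+1). \tag{25}$$

The lines $\ell_{j-1}$ and $\ell_j$ meet at $x_j$, so the remaining components of (4) give

$$\ell_j(t)-\ell_{j-1}(t)=-(t-t_j)\lambda_j\big(N_j+O(\sqrt\varepsilon\,|B_j|)\big). \tag{26}$$

By (25) and (26), both $\|\ell_{k+1}-\ell_0\|$ and $|\varphi_{k+1}'(t_{k+1})|$ are $O(\varepsilon)$. This closes the induction. The stepsizes are positive, because $\tau_1>t_*$ and $D_k$ has the sign of $B_k$ for $k\ge1$.

*Step 3: the limiting line.* The maps $\ell_k$ converge, uniformly in $\ell_0$, to a limit $\ell_\infty$. This limit is continuous in $\ell_0$, and $\|\ell_\infty-\ell_0\|=O(\varepsilon)$. Thus $\ell_0\mapsto\ell_0-\ell_\infty$ maps the ball $\|\ell_0\|\le\sqrt\varepsilon$ continuously into itself. Brouwer's fixed point theorem provides an $\ell_0$ for which $\ell_\infty=0$. We fix this choice.

*Step 4: the function values.* Put $\mu_k=\lambda_{k+1}|B_{k+1}|$. Summing (26) over $j>k$ and using the geometric decay of $B_j$, we obtain

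$$\ell_k(t)=\lambda_{k+1}\sum_{j>k}(t-\tau_j)N_j+o(\mu_k).$$

This holds coefficientwise as $\varepsilon\to0$, uniformly in $k$. In particular, $\varphi_k-P=O(\mu_k)$ in $C^2$ on bounded intervals. If $t$ is near $\tau\in\mathcal T$ and $\varphi_k'(t)=O(\mu_k)$, it follows that $t-\tau=O(\mu_k)$ and

$$\varphi_k(t)=\lambda_{k+1}\Phi_k(\tau)+o(\mu_k). \tag{27}$$

For $k\ge1$, this applies to $t_k$ and $t_{k+1}$. Moreover,

$$|g_k^Ts_k|=\lambda_{k+1}\|G_k\|^2B_k(\tau_{k+1}-\tau_k)+o(\mu_k).$$

For $k=0$ we have $\Delta_0\to P(t_*)>0$ and $g_0^Ts_0=O(\varepsilon)$. This proves the first assertion.

Outside fixed small neighbourhoods of the points of $\mathcal T$, we have $\varphi_k(t)\ge P(t)-o(1)(1+|t|)^{m+1}$, which is bounded below by a positive constant. Each neighbourhood contains exactly one minimizer of $\varphi_k$, whose value is given by (27). The $k$th ray meets only the neighbourhoods belonging to $\mathcal T_k$. Since $\Phi_k/|B_{k+1}|$ is periodic in $k\ge1$, the strict inequalities assumed in the second assertion have a uniform margin. That assertion follows. □

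### 5.2 The two examples

**Theorem 4** *Let $0<\delta<1/2$ and $\delta<\sigma<1$. There are a coercive polynomial of degree six on $\mathbb R^3$, a starting point, and stepsizes satisfying the strong Wolfe–Powell conditions (1) and (3), such that LSTT has $\inf_k\|g_k\|>0$.*

*Proof* Choose $\kappa\in(0,1)$ with $\kappa/(1+\kappa)>\delta$, and put $X=1+1/\kappa$. Take $\mathcal T=\{-1,0,1\}$ and

$$G(\pm1)=a=(1,0),\qquad G(0)=b=(X,Z),\qquad S=\|b\|^2,$$

where $Z$ will be large. Let $(\tau_k)$ repeat $0,1,0,-1$, and let $(\vartheta_k)$ repeat $0,\vartheta$, where

$$\vartheta=\frac{X-1}{S-X}.$$

The recursion in (21) is solved by

$$B_1=\frac1S,\qquad B_2=-\frac\kappa{1-\vartheta},\qquad B_{k+2}=-\tilde\kappa B_k,\qquad\tilde\kappa=\frac{\kappa S}{(1-\vartheta)(S-X)}.$$

As $Z\to\infty$, we have $\vartheta\to0$ and $\tilde\kappa\to\kappa$. The signs of $B_k$ are those required in (21), so these data form a cycle for large $Z$.

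For even $j$, the choice of $\vartheta$ gives $b^TN_j=B_j$, while $a^TN_j=(1+\vartheta(1-X))B_j$. The sum of $|a^TN_j|$ over odd $j$ is $O(1/S)$. Therefore, as $Z\to\infty$,

$$\Phi_1(0)\to\frac\kappa{1-\kappa},\qquad\Phi_1(1)=\Phi_2(1)\to\frac{2\kappa^2}{1-\kappa^2},\qquad\Phi_2(0)\to\frac{\kappa^2}{1-\kappa}.$$

The denominators of $\rho_1$ and $\rho_2$ tend to $1$ and $\kappa$, so both ratios tend to $\kappa/(1+\kappa)$. By symmetry, $\rho_{k+2}=\rho_k$.

Fix $Z$ so large that $\rho_1,\rho_2>\delta$ and $\vartheta/(1-\vartheta)<\sigma$. Apply Lemma 5 with small $\varepsilon$. Its first assertion gives (1) and, since $g_0\ne0$, also $\inf_k\|g_k\|>0$. Equation (23) gives (3). □

**Theorem 5** *There are a coercive polynomial of degree eight on $\mathbb R^3$ and a starting point such that LSTT, HS and PRP, with*

$$\alpha_k=\operatorname*{arg\,min}_{\alpha\ge0}f(x_k+\alpha d_k),$$

*have $\inf_k\|g_k\|>0$. Each of these minimizers is unique, and the steps also satisfy (1) and (3) for all $\delta\le0.04$ and $\sigma\in(\delta,1)$.*

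*Proof* Take $\mathcal T=\{0,1,70,71\}$ and

$$G(0)=(1,1),\quad G(1)=(2,3),\quad G(70)=(2,-3),\quad G(71)=(1,-1).$$

Let $(\tau_k)$ repeat $70,71,1,0$, and let all $\vartheta_k$ vanish. Then (21) holds with

$$(B_1,\dots,B_5)=(441,-1911,-273,1183,169),\qquad B_{k+2}=-\tfrac{13}{21}B_k.$$

Summing the geometric series gives

$$\tfrac{272}{441}\Phi_k(\tau)=\sum_{j=k+1}^{k+4}(\tau-\tau_j)B_j\,G(\tau)^TG_j.$$

The values needed are as follows.

| $\tau$ | 0 | 1 | 70 | 71 |
|---|---|---|---|---|
| $\frac{272}{441}\Phi_0(\tau)$ | 32235 | 24290 | **20930** | 21315 |
| $\frac{272}{441}\Phi_1(\tau)$ | – | – | 20930 | **19955** |

Thus $\tau_1=70$ uniquely minimizes $\Phi_0$ on all of $\mathcal T$, and $\tau_2=71$ uniquely minimizes $\Phi_1$ on $\mathcal T_1=\{70,71\}$. The reflection $\tau\mapsto71-\tau$ preserves the inner products of the vectors $G(\tau)$, so

$$\Phi_{k+2}(71-\tau)=\tfrac{13}{21}\Phi_k(\tau).$$

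Hence the hypothesis of the second assertion of Lemma 5 holds for every $k$. Finally, $\rho_k=75/272$ for odd $k$ and $\rho_k=19/448>0.04$ for even $k$. Lemma 5 completes the proof. □

Adding the squares of further variables extends both examples to every $n\ge3$. The least-squares term in (4) enters the proof of Lemma 5 only through error terms, so Theorem 4 holds for TTHS as well.

## 6 Conclusion

For polynomials with a bounded initial level set, the smallest degree at which untruncated LSTT can fail is six under the Wolfe–Powell conditions with $\delta<1/2$. Under an exact line search it is eight, and this statement applies equally to the classical HS and PRP methods. On quartics, the strong Wolfe–Powell conditions alone give the $O(\epsilon^{-2})$ complexity of steepest descent.

Several questions remain. We have not shown that the lower limit in Theorem 3 is a limit, or that Theorem 2 holds under the weak Wolfe–Powell conditions. Theorem 4 concerns admissible stepsizes rather than a particular line search code. The counterexamples use three variables, so the thresholds in the plane may be higher.
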